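# Convergence of the Fredholm Gradient Flow at a Rate Linear in the Regularisation: One-Dimensional Gaussian Kernels with Positive Lipschitz Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein gradient flow of $\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho)$, which is used to solve the Fredholm equation $\mu=\rho K$. General theory gives exponential convergence at a rate of order $\alpha e^{-C/\alpha}$. We prove the rate $c\alpha$, from every initial condition, when the domain is a bounded interval with reflecting ends, the kernel is Gaussian, and the equation has a positive Lipschitz solution. The constant in the underlying functional inequality is optimal up to a factor $\log^2(1/\alpha)$. Under the same assumptions we analyse the scheme with $N$ particles, $M$ observations and time step $h$. At every time $t\ge1$, its expected relative entropy per particle with respect to the regularised solution is at most $C\alpha^{-1}e^{-c\alpha t}+C\alpha^{-2}(\log(eN)/N+1/M+h)$.

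## 1 Introduction

Crucinio, Doucet and Johansen (n.d.) solve $\mu=\rho K$ by following the Wasserstein gradient flow of
$$E(\rho)=\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho),\qquad \mathrm{ent}(\rho)=-\int\rho\log\rho. \tag{1}$$
They show that a system of $N$ particles driven by $M$ observations approximates the flow on bounded time intervals. Their convexity result for $E$ requires $x\mapsto K(x,y)+\lambda\|x\|^2/2$ to be concave for some $\lambda>0$. Integration in $y$ shows that no Markov kernel has this property, so the long-time behaviour needs a different argument.

Crucinio et al. (2024) prove convergence of a stabilised version of the flow, without a rate, using Hu et al. (2021). Rates follow from the theory of mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022), which also covers particle systems (Suzuki et al., 2023; Wang, 2024; Chen et al., 2025). That theory needs a log-Sobolev inequality. For (1), the perturbation lemma of Holley and Stroock (1987) supplies one, and the resulting rate is of order $\alpha e^{-C/\alpha}$. The sharp uniform-in-time estimates of Arnese and Lacker (2026) need convexity or smallness conditions. In an inverse problem $\alpha$ must be small, so these results leave open whether the method needs exponentially long times.

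We show that it does not for Gaussian deconvolution on an interval, provided that the equation has a positive Lipschitz solution. In this setting we prove the following.

- The flow converges to the exact minimiser of $E$ at rate $c\alpha$ from every initial condition (Theorem 6 and Corollary 7). No annealing or reweighting is used.
- The particle approximation converges at the same rate, with an error of order $\alpha^{-2}(\log N/N+1/M+h)$ that does not grow with time (Theorem 8 and Corollary 9).
- The constant in Theorem 6 is optimal up to a factor $\log^2(1/\alpha)$ (Proposition 10).

The constants depend on the interval and on bounds for the solution. They are not explicit, because one step uses compactness. We make no claim for other kernels, higher dimensions or vanishing solutions.

The closest global results concern quadratic energies without entropy. Lin and Rigollet (2026) treat a uniform target on a closed manifold. Chizat et al. (2026) treat general positive targets, globally for the Coulomb kernel and locally for smoother Riesz kernels. For the mixture likelihood, Wang et al. (2026) show that unregularised transport can fail for a data set in the plane.

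Our proof starts from a weighted version of the entropy identity of Lin and Rigollet. A non-uniform solution adds a term which is not obviously controlled where $\rho$ has little mass. The main new step, Proposition 3, controls this term through a Cauchy transform identity.

## 2 Background

### 2.1 Fredholm Integral Equations of the First Kind

Let $\mathbb X=[-R,R]$. For a measure $\rho$ on $\mathbb X$ and a function $v$ on $\mathbb R$, write
$$\rho K(y)=\int K(x,y)\,\rho(dx),\qquad Kv(x)=\int K(x,y)v(y)\,dy.$$
The functional $F(\rho)=\mathrm{KL}(\mu,\rho K)$ is convex, with first variation $-g_\rho$, where
$$g_\rho(x)=\int\frac{K(x,y)}{\rho K(y)}\,\mu(dy).$$
Put $b(x,\rho)=g_\rho'(x)$, and let $\hat\rho$ be the probability density on $\mathbb X$ proportional to $e^{g_\rho/\alpha}$.

Under the assumptions of Section 3, $E$ has a unique minimiser $\rho_\alpha$, and $\rho_\alpha=\hat\rho_\alpha$. By convexity of $F$, the gap $\mathcal E(\rho)=E(\rho)-E(\rho_\alpha)$ satisfies
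$$\alpha\,\mathrm{KL}(\rho,\rho_\alpha)\le\mathcal E(\rho)\le\alpha\,\mathrm{KL}(\rho,\hat\rho) \tag{2}$$
(Nitanda et al., 2022; Chizat, 2022, Lemma 3.4).

### 2.2 Wasserstein Gradient Flows

The gradient flow of $E$ is
$$\partial_t\rho_t=-\partial_x\big(b(\cdot,\rho_t)\rho_t\big)+\alpha\,\partial_x^2\rho_t, \tag{3}$$
with zero flux at $\pm R$. For $t>0$ it satisfies
$$\frac{d}{dt}E(\rho_t)=-\alpha^2I(\rho_t),\qquad I(\rho)=\int\Big(\frac{\rho'}{\rho}-\frac{g_\rho'}{\alpha}\Big)^2\rho. \tag{4}$$
We set $I(\rho)=\infty$ unless $\sqrt\rho\in H^1(\mathbb X)$. Our aim is to bound $\mathcal E$ by a multiple of $\alpha I$.

## 3 Gradient Flow Approach

We take $\alpha\in(0,1]$ and assume throughout:

**(A0)** $\mathbb X=[-R,R]$ and $K(x,y)=\varphi(y-x)$ for $y\in\mathbb R$, where $\varphi$ is the standard Gaussian density.

**(A1)** $\mu=\rho^\star K$, where $\rho^\star$ is an $L$-Lipschitz probability density on $\mathbb X$ with $\rho^\star\ge1/L$.

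An affine change of variables reduces any bounded interval and any noise variance to (A0). The positive constants $c,C$ depend only on $R$ and $L$, and may change from line to line.

For $x\in\mathbb X$ we have
$$ce^{-R|y|}\le K(x,y)/\varphi(y)\le e^{R|y|}. \tag{5}$$
The function $r=\mu/\rho K$ is a ratio of Laplace transforms of measures on $\mathbb X$, so $|r^{(j)}(y)|\le C_je^{2R|y|}$. Hence $g_\rho$ is entire, $g_\rho^{(j)}=Kr^{(j)}$, and $|g_\rho'(z)|\le Ce^{|z|^2}$ on $\mathbb C$. We measure the residual by $\chi\ge0$, where
$$\chi^2=\int(r-1)^2\rho K\ge F(\rho).$$
The quantities $F$ and $\chi$, and each derivative of $g_\rho$ in the supremum norm on $\mathbb X$, are bounded and weakly continuous in $(\rho,\rho^\star)$.

For a given $\rho$ we write
$$\nu=\rho^\star-\rho,\quad G=g_\rho-1,\quad\psi=G/\alpha,\quad a(x)=R^2-x^2,\quad u=a\psi',\quad B=\int_{\mathbb X}|u|.$$

### 3.1 Properties of the Functional E

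We first express integrals against $\nu$ through the norms of Bargmann (1961). For entire $f$ and $x_0\in\mathbb X$, put
$$\|f\|_{x_0}^2=\sum_{j\ge0}\frac{|f^{(j)}(x_0)|^2}{j!}=\frac1\pi\int_{\mathbb C}|f(x_0+\zeta)|^2e^{-|\zeta|^2}d^2\zeta,\qquad\|f\|_\rho^2=\int\|f\|_{x_0}^2\,\rho(dx_0).$$
Let $\mathcal H$ consist of the entire functions with $\sup_{x_0\in\mathbb X}\|f\|_{x_0}<\infty$. Define
$$D_zf(x)=\frac{f(x)-f(z)}{x-z},\qquad S=\|G\|_\rho^2+\|G''\|_\rho^2.$$

**Lemma 1.** *We have $\|G\|_\rho=\chi$, and $\int f\,d\nu=\langle f,G\rangle_\rho$ for every $f\in\mathcal H$. Moreover,*
$$-\int(aG')'\,d\nu\ge\tfrac12S-C\chi^2, \tag{6}$$
$$\Big|\int\big(D_z(aG')\big)'\,d\nu\Big|\le CS\qquad\text{for all }z\in\mathbb C\text{ with }|z|\le R+1. \tag{7}$$

*Proof.* The operator $K$ maps the Hermite polynomial $\mathrm{He}_j(\cdot-x_0)$ to $(\cdot-x_0)^j$. It is therefore an isometry from $L^2(\varphi(\cdot-x_0))$ onto the space with norm $\|\cdot\|_{x_0}$. Thus each $f\in\mathcal H$ equals $Kv$ for some $v$, and $v$ does not depend on $x_0$ because the Laplace transform is injective. Since $G=K(r-1)$,
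$$\langle f,G\rangle_\rho=\int v\,(r-1)\,\rho K=\int v\,\nu K=\int f\,d\nu.$$
In the same way, $\|G\|_\rho=\chi$ and all derivatives of $G$ lie in $\mathcal H$.

Fix $x_0$, omit it from the norms, and let $\xi=x-x_0$. The series formula gives
$$\langle\xi f_1,f_2\rangle=\langle f_1,f_2'\rangle,\qquad\|\xi f\|^2=\|f\|^2+\|f'\|^2,\qquad\|f'\|^2\le\varepsilon\|f''\|^2+C_\varepsilon\|f\|^2.$$
The last inequality holds because $j\le\varepsilon j(j-1)+C_\varepsilon$. The second identity shows that polynomial multiples of derivatives of $G$ lie in $\mathcal H$. Since $a=a(x_0)-2x_0\xi-\xi^2$,
$$-\langle(aG')',G\rangle=\|G''\|^2+2\|G'\|^2+2x_0\langle G'',G'\rangle+2x_0\langle G',G\rangle-a(x_0)\langle G'',G\rangle.$$
This is at least $\frac12\|G''\|^2-C\|G\|^2$. Integration in $x_0$ gives (6).

Next, $|f(w)|\le e^{|w-x_0|^2/2}\|f\|$ for all $w\in\mathbb C$. For $|w-z|\ge1$ we have $|D_zf(w)|\le|f(w)|+|f(z)|$. For $|w-z|\le1$, the maximum principle then gives $|D_zf(w)|\le C\|f\|$. By the integral formula for the norm, $\|D_zf\|\le C\|f\|$. Direct calculation gives
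$$\big(D_z(aG')\big)'=-G'-(\xi+x_0+z)G''+a(z)\big(D_zG''-D_zD_zG'\big).$$
The inner product of each term with $G$ has modulus at most $C(\|G\|^2+\|G''\|^2)$. Integration in $x_0$ gives (7). □

A small residual determines a length scale on which $\rho$ resembles $\rho^\star$. If $0<\chi<1$, let $n$ be the largest integer with $\chi\le n^{-n}$, and put
$$\Delta(x)=\frac{\sqrt{a(x)}}n+\frac R{n^2},\qquad U(x)=\sup_{z\in\mathbb C,\ |z-x|\le\Delta(x)}|u(z)|.$$
Since $\Delta\ge R/n^2$ and $a$ is $2R$-Lipschitz on $\mathbb X$,
$$|\Delta(t)-\Delta(x)|\le\sqrt{2|t-x|\,\Delta(x)}. \tag{8}$$

We use the following classical facts.

- A polynomial $P$ of degree at most $m$ satisfies $\|P\|_\infty\le Cm^2\|P\|_1$, with norms taken on $\mathbb X$, and $|P(z)|\le C^m\|P\|_\infty$ for $|z|\le R+1$. A trigonometric polynomial $\tau$ of degree at most $m$ satisfies $\|\tau'\|_1\le m\|\tau\|_1$ and $\|\tau\|_\infty\le Cm\|\tau\|_1$ (DeVore and Lorentz, 1993, Chapter 4).
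- Discarding the set where the weight is small therefore gives $\|P\|_\infty\le Cm^4\|aP\|_1$ and $\|\tau\|_1\le Cm\|\tau\sin\|_1$.
- For $x\in\mathbb X$ there are polynomials $P^-\le\mathbf 1_{(-\infty,x]}\le P^+$ of degree at most $n$ with $\int_{\mathbb X}(P^+-P^-)\le C\Delta(x)$. This is the Chebyshev–Markov–Stieltjes construction combined with the estimate for the Legendre Christoffel function (Freud, 1971; Nevai, 1986).

**Lemma 2.** *The following hold when $n$ exceeds a constant depending only on $R$ and $L$.*

*(a) For all $x\in\mathbb X$, $|\nu([-R,x])|\le C\Delta(x)$.*

*(b) There is a constant $\Lambda\ge2$ with the following property. Let $T_x$ be the interval of points at distance between $\Lambda\Delta(x)$ and $2\Lambda\Delta(x)$ from $x$, in the direction of $0$ (either direction if $x=0$). Then $\rho(T_x)\ge|T_x|/(2L)$.*

*(c) Some polynomial $P$ of degree at most $10n$ satisfies $|\psi'-P|\le B$ on $\{|z|\le R+1\}$.*

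*(d) We have $\int_{\mathbb X}U\le CB$ and $\chi^2/\alpha\le CB$.*

*Proof.* (a) The Taylor coefficients of $P^\pm$ at any $x_0\in\mathbb X$ are at most $C^n$ in modulus. By Lemma 1,
$$\Big|\int P^\pm d\nu\Big|\le\|P^\pm\|_\rho\,\chi\le C^n\sqrt{n!}\,n^{-n}\le n^{-2}.$$
Hence $\nu([-R,x])\le\int(P^+-P^-)\rho^\star+\int P^-d\nu\le C\Delta(x)$. The lower bound is symmetric.

(b) By (a) and (8), $\rho(T_x)\ge(\Lambda/L-C\sqrt\Lambda)\Delta(x)$. Take $\Lambda$ large.

(c) We have $(n+1)^{-2n-2}<\chi^2=\int G\,d\nu\le2R\|G'\|_\infty$. Cauchy's estimate on the circle of radius $\sqrt{10n}$ shows that the Taylor polynomial of $G'$ of degree $10n$ has error at most $C^nn^{-5n}$ on $\{|z|\le R+1\}$. Dividing by $\alpha$, we obtain a polynomial $P$ with $|\psi'-P|\le n^{-10}\|\psi'\|_\infty$ there. Then
$$\|\psi'\|_\infty\le2\|P\|_\infty\le Cn^4\|aP\|_1\le Cn^4B+Cn^{-6}\|\psi'\|_\infty.$$
So $\|\psi'\|_\infty\le Cn^4B$, and (c) follows.

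(d) Write $x=R\cos\theta$ and $z=R\cos\zeta$, with $\theta,\operatorname{Re}\zeta\in[0,\pi]$. The product formula for a difference of cosines gives
$$|\cos\zeta-\cos\theta|\ge c|\zeta-\theta|\,(\sin\theta+|\zeta-\theta|).$$
Thus $|z-x|\le\Delta(x)$ implies $|\zeta-\theta|\le C/n$, and then $\sin\theta\le|\sin\zeta|+C/n$. For a trigonometric polynomial $\tau$ of degree $m$, Taylor's formula gives
$$\int\sup_{|\zeta-\theta|\le s}|\tau(\zeta)|\,d\theta\le e^{ms}\|\tau\|_1.$$
Apply this to $\tau(\theta)=(aP)(R\cos\theta)$ and to $\tau\sin$. We obtain
$$\int_{\mathbb X}\sup_{|z-x|\le\Delta(x)}|aP|(z)\,dx\le C\|\tau\sin\|_1+\frac Cn\|\tau\|_1\le C\|aP\|_1.$$
Together with (c), this proves $\int U\le CB$.

On at least one of the circles with centre $x$ and radius $\Delta(x)/2$ or $\Delta(x)$, we have $|a|\ge c\Delta(x)$. The maximum principle gives $\Delta|\psi'|\le CU$. By (a) and integration by parts,
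$$\chi^2/\alpha=\int\psi\,d\nu\le C\int\Delta|\psi'|\le CB.\qquad\square$$

The next estimate is the main step. Its threshold $\delta$ does not depend on $\alpha$.

**Proposition 3.** *There is $\delta=\delta(R,L)>0$ such that, whenever $\chi\le\delta$ and $I=I(\rho)<\infty$,*
$$\frac{\chi^2}\alpha+\int a\psi'^2\rho+\int a\frac{\rho'^2}\rho\le C(1+I). \tag{9}$$
*If in addition $I\le1$, then*
$$\int_{\mathbb X}a\psi'^2\,dx\le C. \tag{10}$$

*Proof.* If $\chi=0$, then $\psi=0$ and both claims are clear. Otherwise $n$ is as large as we wish when $\delta$ is small.

*Step 1: bounds in terms of $B$.* Put $J=\int a\psi'^2\rho$, and write $\rho'=(\psi'+q)\rho$, so that $\int q^2\rho=I$. Since $u(\pm R)=0$, we have $-\int u'\,d\nu=\int u\nu'$. By (6), (A1) and Lemma 2(d),
$$\int u\rho'+\frac S{2\alpha}\le\int u\,(\rho^\star)'+\frac{C\chi^2}\alpha\le CB.$$
Also $\int u\rho'\ge J-R\sqrt{JI}$ and $\int|u\rho'|\le J+R\sqrt{JI}$. Therefore
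$$J+\frac S\alpha+\int|u\nu'|\le C(B+I). \tag{11}$$

*Step 2: a Cauchy transform identity.* For non-real $z$, integration by parts gives
$$\int(D_zu)'\,d\nu=u(z)\int\frac{\nu(t)}{(t-z)^2}\,dt-\int\frac{u(t)\nu'(t)}{t-z}\,dt.$$
If $|z|\le R+1$, it follows from (7) that
$$|u(z)|\,\Big|\int\frac{\nu(t)}{(t-z)^2}\,dt\Big|\le\int\frac{|u\nu'|(t)}{|t-z|}\,dt+\frac{CS}\alpha. \tag{12}$$

By Lemma 2(d), there is a constant $A\ge2$ such that the set $\Omega=\{x\in\mathbb X:U(x)\le A|u(x)|\}$ satisfies $\int_\Omega|u|\ge B/2$. Fix $x\in\Omega$, and put $\eta=\Delta(x)/(4A)$ and $z=x+i\eta$. By the Schwarz lemma,
$$|u(w)-u(x)|\le\tfrac12|u(x)|\qquad\text{for }|w-x|\le\eta. \tag{13}$$

The function
$$\operatorname{Re}\frac1{(t-z)^2}=\frac{(t-x)^2-\eta^2}{((t-x)^2+\eta^2)^2}$$
is at least $-\eta^{-2}$ everywhere, nonnegative for $|t-x|\ge\eta$, and at least $c\Delta(x)^{-2}$ on $T_x$. By Lemma 2(b),
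$$\operatorname{Re}\int\frac{\rho(t)}{(t-z)^2}\,dt\ge\frac c{\Delta(x)}-\frac{\rho([x-\eta,x+\eta])}{\eta^2}.$$
On the other hand,
$$\operatorname{Re}\int\frac{\rho^\star(t)}{(t-z)^2}\,dt=\operatorname{Re}\Big(-\frac{\rho^\star(R)}{R-z}-\frac{\rho^\star(-R)}{R+z}+\int\frac{(\rho^\star)'(t)}{t-z}\,dt\Big)\le C\log n,$$
because the two boundary terms have nonpositive real parts. As $\Delta\le2R/n$, the term $C\log n$ is absorbed by $c/\Delta(x)$ for large $n$. Inserting these bounds in (12) and using (13), we find
$$c|u(x)|\le\frac1{\Delta(x)}\int_{|t-x|\le\Delta(x)/8}|u|\rho\,dt+\frac1n\int\frac{|u\nu'|(t)}{|t-x|+n^{-2}}\,dt+\frac S{n\alpha}.$$

Now integrate over $x\in\Omega$. In the first integral, (8) gives $\Delta(x)/2\le\Delta(t)\le3\Delta(x)/2$. Fubini's theorem, the bound $\int|u|\rho\le R\sqrt J$ and (11) yield
$$B\le C\sqrt{B+I}+C\,\frac{\log n}n\,(B+I).$$
For large $n$ this implies $B\le C(1+I)$. Then (9) follows from (11), since $\chi^2\le S$ and $\int a\rho'^2/\rho\le2J+2R^2I$.

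*Step 3: removing the weight $\rho$.* Suppose $I\le1$. Let $R'=R(1-\Lambda'/n^2)$, where $\Lambda'\ge1$ is a constant to be chosen. For $|x|\le R'$ we have $\Delta(x)/a(x)\le C/\sqrt{\Lambda'}$. By Lemma 2(b), some $t\in T_x$ has $\rho(t)\ge1/(2L)$. Between $x$ and $t$ we have $a\ge a(x)/2$, so (9) gives
$$\big|\sqrt{\rho(x)}-\sqrt{\rho(t)}\big|^2\le C\Delta(x)/a(x)\le C/\sqrt{\Lambda'}.$$
Fix $\Lambda'$ so large that $\rho\ge1/(8L)$ on $[-R',R']$. Then $\int_{-R'}^{R'}a\psi'^2\le C$. Since $B\le C$, the polynomial of Lemma 2(c) satisfies $\int_{-R'}^{R'}(R'^2-x^2)P^2\le C$.

Expand $P=\sum_{j=1}^{10n+1}c_jp_j'$, where the $p_j$ are the orthonormal Legendre polynomials of $[-R',R']$. The last integral equals $\sum j(j+1)c_j^2$, and $|p_j'|\le Cj^{5/2}$ on this interval. By Cauchy–Schwarz, $|P|\le Cn^2$ on $[-R',R']$.

Chebyshev's growth inequality extends this bound to $\mathbb X$ at the cost of a factor $\cosh(10n\operatorname{arcosh}(R/R'))\le C$. Hence $|\psi'|\le Cn^2$ on $\mathbb X$. Since $\int_{R'<|x|\le R}a\le Cn^{-4}$, (10) follows. □

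For large residuals we use total positivity. A matrix is strictly totally positive if all its minors are positive. A real vector or function *shows* a sequence of signs if it takes those strict signs at increasing arguments. We need three facts from Karlin (1968, Chapters 1, 2 and 5).

- The matrix $(K(z_j,t_i))$ is strictly totally positive for increasing $z_j$ and $t_i$.
- A matrix is strictly totally positive if its minors with consecutive rows and columns are positive (Fekete's criterion).
- If $H$ is strictly totally positive and $Hv$ shows an alternating sign sequence, then $v$ shows the same sequence. The operator $K$ also has this property.

The passage to differences in the next proof is a known device in geometric design; see Carnicer et al. (1995). A related landscape result, for finite univariate Gaussian mixtures with free weights, appears in arXiv:2612.34252.

**Lemma 4.** *There is no finitely supported probability measure $\rho$ on $\mathbb X$ for which $b=b(\cdot,\rho)$ satisfies all of the following: $b=0$ and $b'\le0$ at each interior atom; $b(R)\ge0$ if $R$ is an atom; and $b(-R)\le0$ if $-R$ is an atom.*

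*Proof.* Suppose that $\rho$ exists. Read its atoms from left to right, writing $(-)$ for $-R$, $(+,-)$ for an interior atom, and $(+)$ for $R$. This produces a nonempty alternating sequence $s$.

Since $\rho\ne\rho^\star$, there is a compact interval of positive length on which $r'$ does not vanish. Functions $e^{xy}$ and $ye^{xy}$, for finitely many distinct $x$, are linearly independent on it. We can therefore find a continuous $w$ supported there such that $Kw(\pm R)=\pm1$, and such that $Kw=0$ and $(Kw)'=-1$ at the interior atoms. For $\varepsilon>0$, the function $b+\varepsilon Kw=K(r'+\varepsilon w)$ shows $s$. For small $\varepsilon$, $r'+\varepsilon w$ has the same signs as $r'$. Hence $r'$ shows $s$.

Consequently, on some grid $t_0<t_1<\cdots$, the successive differences of $r/(1+r)=\rho^\star K/(\rho+\rho^\star)K$ show $s$. This remains true when $\rho^\star$ is replaced by a weakly close, finitely supported measure $\pi$ on $\mathbb X$ that shares no atom with $\rho$. Let $z_0<z_1<\cdots$ be the atoms of $\rho+\pi$, and set
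$$H_{ij}=\frac{K(z_j,t_i)\,(\rho+\pi)(\{z_j\})}{(\rho+\pi)K(t_i)},\qquad v_j=\mathbf 1\{z_j\in\operatorname{supp}\pi\}.$$
Then the differences of $Hv$ show $s$.

The matrix $\bar H_{ij}=\sum_{l\ge j}H_{il}$ is strictly totally positive by the Cauchy–Binet formula, and its column $0$ consists of ones. Put $H'_{ij}=\bar H_{ij}-\bar H_{i-1,j}$ for $i,j\ge1$. A minor of $H'$ with consecutive rows equals the minor of $\bar H$ obtained by adjoining the preceding row and column $0$. By Fekete's criterion, $H'$ is strictly totally positive. Since
$$(Hv)_i-(Hv)_{i-1}=\sum_{j\ge1}H'_{ij}(v_j-v_{j-1}),$$
the differences of $v$ show $s$.

However, $v$ decreases only on arriving at an atom of $\rho$, and increases only on leaving one. The signs of its nonzero differences therefore form a subsequence of $-s$. As $-s$ does not contain $s$, this is a contradiction. □

**Proposition 5.** *There are $\alpha_0,c>0$, depending only on $R$ and $L$, such that $\alpha I(\rho)\ge c$ whenever $\alpha\le\alpha_0$ and $\chi>\delta$.*

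*Proof.* Otherwise there are $\alpha_k\to0$, solutions $\rho_k^\star$ satisfying (A1), and densities $\rho_k$ with $\chi_k>\delta$ and $\alpha_kI_k\to0$. Along a subsequence, $\rho_k^\star\to\rho^\star$ uniformly and $\rho_k\to\rho$ weakly. The drifts $b_k$ converge in $C^1(\mathbb X)$ to the drift $b$ of the limit. Since $\int G\,d\nu=\chi^2\ge\delta^2$ in the limit, $b$ is a nonzero entire function.

Let $v\in C^1(\mathbb X)$ satisfy $v(-R)\ge0\ge v(R)$. Then $\int(v\rho_k)'\le0$, which gives
$$\int(vb_k+\alpha_kv')\,d\rho_k\le\alpha_k\sqrt{I_k}\,\|v\|_{L^2(\rho_k)}. \tag{14}$$
In the limit, $\int vb\,d\rho\le0$. The choice $v=ab$ shows that $\rho$ is supported on the finitely many zeros of $ab$ in $\mathbb X$. Choosing $v$ supported near an endpoint gives the endpoint conditions of Lemma 4.

Let $x_0$ be an interior atom. Take a smooth cutoff $0\le\theta\le1$ which equals $1$ near $x_0$ and vanishes near the endpoints and the other atoms. With $v=\theta^2b_k$, the right side of (14) is at most $\int\theta^2b_k^2\,d\rho_k+\alpha_k^2I_k/4$. Hence
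$$\int(\theta^2b_k'+2\theta\theta'b_k)\,d\rho_k\le\alpha_kI_k/4\to0.$$
Thus $b'(x_0)\le0$, and $\rho$ contradicts Lemma 4. □

### 3.2 Gradient Flow

**Theorem 6.** *Assume (A0) and (A1). There is $C=C(R,L)$ such that, for all $\alpha\in(0,1]$ and all probability densities $\rho$ on $\mathbb X$,*
$$E(\rho)-E(\rho_\alpha)\le C\alpha\,I(\rho). \tag{15}$$

*Proof.* We may assume $I=I(\rho)<\infty$. If $\alpha>\alpha_0$, then $\psi$ is bounded by a constant. The Holley–Stroock lemma gives $\mathrm{KL}(\rho,\hat\rho)\le CI$, and (2) applies.

Now let $\alpha\le\alpha_0$, and note that $E(\rho_\alpha)\ge-\alpha\log(2R)$. Put $\ell(x)=|\int_0^xdt/a(t)|$. This function grows logarithmically at $\pm R$, so $e^{C\sqrt\ell}$ is integrable for every $C$.

*Case $\chi>\delta$.* We have $\|\rho\|_\infty\le(2R)^{-1}+\int|\rho'|\le C/\alpha+\sqrt I$. Hence
$$\mathcal E(\rho)\le C+\alpha\log\|\rho\|_\infty\le C+\alpha\sqrt I.$$
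By Proposition 5 this is at most $C\alpha I$.

*Case $\chi\le\delta$ and $I>1$.* By (9) and Cauchy–Schwarz, $|\sqrt{\rho(x)}-\sqrt{\rho(0)}|\le C\sqrt{I\ell(x)}$. Some point of $[-R/2,R/2]$ has $\rho\le1/R$, so $\rho\le CI(1+\ell)$. Thus $\int\rho\log\rho\le\log\int\rho^2\le CI$. Since $F\le\chi^2\le C\alpha I$, (15) follows.

*Case $\chi\le\delta$ and $I\le1$.* By (10), $|\psi(x)-\psi(0)|\le C\sqrt{\ell(x)}$. Hence
$$\int_{\mathbb X}\frac{dx}{\hat\rho}=\int_{\mathbb X}e^{\psi}\int_{\mathbb X}e^{-\psi}\le C.$$
The function $w=\sqrt{\rho/\hat\rho}$ equals $1$ somewhere, and $\int w'^2\hat\rho=I/4$. Cauchy–Schwarz gives $\|w-1\|_\infty^2\le CI$. Therefore $\mathrm{KL}(\rho,\hat\rho)\le\int(w^2-1)^2\hat\rho\le CI$, and (2) completes the proof. □

## 4 Nonlinear SDE Approach

### 4.1 Existence and uniqueness

Equation (3) governs the law of
$$dX_t=b(X_t,\rho_t)\,dt+\sqrt{2\alpha}\,dW_t+dZ_t,\qquad\rho_t=\mathrm{Law}(X_t), \tag{16}$$
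where $Z$ is the reflection term at $\pm R$. By (5), $b$ is bounded, and it is Lipschitz in $x$ and in $\rho$ for the 1-Wasserstein distance. Thus (16) has a unique solution for every initial law (Sznitman, 1984).

### 4.2 Ergodicity

**Corollary 7.** *Assume (A0) and (A1). For all $\alpha\in(0,1]$, all initial laws on $\mathbb X$ and all $t\ge1$,*
$$\alpha\,\mathrm{KL}(\rho_t,\rho_\alpha)\le E(\rho_t)-E(\rho_\alpha)\le Ce^{-c\alpha t}.$$

*Proof.* Let $\rho_1^0$ be the law at time $1$ of the reflected process with no drift. Its density is at most $C/\sqrt\alpha$, and Girsanov's theorem gives $\mathrm{KL}(\rho_1,\rho_1^0)\le\|b\|_\infty^2/(4\alpha)$. Hence
$$-\alpha\,\mathrm{ent}(\rho_1)\le\|b\|_\infty^2/4+\alpha\log(C/\sqrt\alpha), \tag{17}$$
so $\mathcal E(\rho_1)\le C$. By (4) and (15), $\frac d{dt}\mathcal E(\rho_t)\le-c\alpha\,\mathcal E(\rho_t)$. Apply Grönwall's lemma and (2). □

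## 5 Numerical Implementation

Let $\mu^M$ be the empirical measure of $M$ independent samples from $\mu$. Define $g^M_\rho$ and $b^M$ by replacing $\mu(dy)$ with $\mu^M(dy)$, and put $F^M(\rho)=\int\log(\mu/\rho K)\,d\mu^M$. For $h\in(0,1]$ let $t_h=h\lfloor t/h\rfloor$, and for $h=0$ let $t_h=t$. Consider
$$dX_t^i=b^M(X^i_{t_h},\rho^N_{t_h})\,dt+\sqrt{2\alpha}\,dW_t^i+dZ_t^i,\qquad\rho_t^N=\frac1N\sum_{i=1}^N\delta_{X_t^i}. \tag{18}$$
The initial positions are i.i.d. with an arbitrary law $\rho_0$ on $\mathbb X$. They, the Brownian motions and the observations are independent. For $h>0$, each particle performs a reflected Brownian motion with constant drift during a step.

Let $P_t$ be the law of $(X_t^1,\dots,X_t^N)$ given the observations.

**Theorem 8.** *Assume (A0) and (A1). For all $\alpha\in(0,1]$, $h\in[0,1]$, $N,M\ge1$ and $t\ge1$,*
$$\frac1N\,\mathbb E\,\mathrm{KL}(P_t,\rho_\alpha^{\otimes N})\le\frac C\alpha e^{-c\alpha t}+\frac C{\alpha^2}\Big(\frac{\log(eN)}N+\frac1M+h\Big). \tag{19}$$

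Thus accuracy $\varepsilon$ is reached with $t$ of order $\alpha^{-1}$ and with $N$, $M$ and $1/h$ of order $\alpha^{-2}\varepsilon^{-1}$, up to logarithmic factors.

We apply Theorem 6 to conditional laws. This combines the use of conditional entropies in Chen et al. (2025) with the sampling argument behind finite de Finetti theorems (Diaconis and Freedman, 1980). Monmarché (2026) studies the relation between particle and mean-field inequalities more generally.

*Proof.* In Steps 1–3 we condition on the observations. We write $\Gamma$ for any quantity of the form $C(\int e^{C|y|}d\mu^M)^C$, so that $\mathbb E\Gamma\le C$.

*Step 1: the observations.* Let $\Xi=\sup_{x,\rho}|b^M(x,\rho)-b(x,\rho)|$. The $y$-derivative of $\partial_xK(x,y)/\rho K(y)$ is bounded by $Ce^{C|y|}$. Therefore
$$\Xi\le C\int e^{C|y|}\,\big|(\mu^M-\mu)((-\infty,y])\big|\,dy.$$
Minkowski's inequality and the Gaussian tails of $\mu$ give $\mathbb E\,\Xi^2\le C/M$.

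Put $\mathcal E^M(\rho)=F^M(\rho)-F^M(\rho_\alpha)-\alpha\,\mathrm{ent}(\rho)+\alpha\,\mathrm{ent}(\rho_\alpha)$. Integrate the first variation of $F^M-F$ along the segment from $\rho_\alpha$ to $\rho$. Pinsker's inequality and (2) give
$$|\mathcal E^M(\rho)-\mathcal E(\rho)|\le C\,\Xi\,\|\rho-\rho_\alpha\|_1\le\tfrac12\mathcal E(\rho)+C\Xi^2/\alpha.$$
By (2) and Theorem 6,
$$\alpha\,\mathrm{KL}(\rho,\rho_\alpha)\le2\mathcal E^M(\rho)+\frac{C\Xi^2}\alpha,\qquad\mathcal E^M(\rho)\le\frac C\alpha\Big[\int\Big(\alpha\frac{\rho'}\rho-b^M(\cdot,\rho)\Big)^2\rho+\Xi^2\Big]. \tag{20}$$

*Step 2: the particles.* Let $X$ have an exchangeable density $P$ on $\mathbb X^N$ with finite Fisher information, and let $\rho^N$ be its empirical measure. Define
$$\mathcal E_N(P)=\mathbb E_PF^M(\rho^N)-F^M(\rho_\alpha)-\frac\alpha N\mathrm{ent}(P)+\alpha\,\mathrm{ent}(\rho_\alpha),$$
$$\mathcal D(P)=\mathbb E_P\big|\alpha\,\partial_1\log P(X)-b^M(X^1,\rho^N)\big|^2.$$
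For $0\le k<N$, let $\sigma_k$ be the conditional density of $X^{k+1}$ given $X^1,\dots,X^k$, and put $\epsilon_k=(k+1)^{-1}+(N-k)^{-1}$. We claim that
$$\mathbb E_P\sup_x|b^M(x,\sigma_k)-b^M(x,\rho^N)|^2\le\Gamma\epsilon_k,\qquad\big|\mathbb E_P[F^M(\rho^N)-F^M(\sigma_k)]\big|\le\Gamma\epsilon_k. \tag{21}$$

For $k=0$ this follows from boundedness. For $k\ge1$, let $\rho^-$ and $\rho^+$ be the empirical measures of the first $k$ and the last $N-k$ particles. Given $\rho^N$, each is obtained by sampling without replacement. Moreover $\sigma_k-\rho^-=\mathbb E_P[\rho^+-\rho^-\mid X^1,\dots,X^k]$. Hence any two measures $\pi,\pi'$ among $\rho^N,\rho^-,\rho^+,\sigma_k$ satisfy
$$\mathbb E_P|\pi K(y)-\pi'K(y)|^2\le C\epsilon_k\,\varphi(y)^2e^{2R|y|}. \tag{22}$$
With (5), this proves the first bound in (21).

For the second bound, expand the logarithm in $F^M$ around $\sigma_kK$. By (22), the expected quadratic remainder is at most $\Gamma\epsilon_k$. Since $g^M_{\sigma_k}$ depends only on the first $k$ particles, the expected linear term is $-\mathbb E_P\int g^M_{\sigma_k}\,d(\rho^N-\rho^+)$. Exchangeability gives $\mathbb E_P\int g^M_{\rho^N}\,d(\rho^N-\rho^+)=0$. The expected linear term therefore equals
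$$-\mathbb E_P\int\Big(\frac1{\sigma_kK}-\frac1{\rho^NK}\Big)\big(\rho^NK-\rho^+K\big)\,d\mu^M.$$
By (22) its modulus is at most $\Gamma\epsilon_k$. This proves (21).

We have $(\log\sigma_k)'(X^{k+1})=\mathbb E_P[\partial_{k+1}\log P\mid X^1,\dots,X^{k+1}]$. Jensen's inequality and (21) give
$$\mathbb E_P\int\Big(\alpha\frac{\sigma_k'}{\sigma_k}-b^M(\cdot,\sigma_k)\Big)^2\sigma_k\le2\mathcal D(P)+\Gamma\epsilon_k.$$
Apply (20) to $\sigma_k$, average over $k$, and use (21) and the chain rule for entropy. With $\epsilon=\log(eN)/N$, this yields
$$\frac\alpha N\mathrm{KL}(P,\rho_\alpha^{\otimes N})\le2\mathcal E_N(P)+\Gamma\epsilon+\frac{C\Xi^2}\alpha,\qquad\mathcal E_N(P)\le\frac C\alpha\big(\mathcal D(P)+\Gamma\epsilon+\Xi^2\big). \tag{23}$$
The constant multiplying $\mathcal D(P)$ does not depend on the observations.

*Step 3: time.* Write $\mathbf b_i(x)=b^M(x_i,\rho^N)$ for $x\in\mathbb X^N$. Then $\mathbf b=-\nabla(NF^M(\rho^N))$, and $\mathbf b$ is $\Gamma$-Lipschitz.

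The law $P_t$ is exchangeable. It solves the Fokker–Planck equation with zero boundary flux and with the bounded drift $\bar{\mathbf b}_t(x)=\mathbb E[\mathbf b(X_{t_h})\mid X_t=x]$. By Girsanov's theorem its density is locally bounded in $L^2$ for $t>0$, so it is the usual weak solution in $L^2_{\mathrm{loc}}((0,\infty);H^1)$. Test the equation with $\alpha\log(P_t+s)+NF^M(\rho^N)$ and let $s\downarrow0$. For almost every $t$,
$$\frac d{dt}\mathcal E_N(P_t)=-\mathcal D(P_t)+\frac1N\int(\alpha\nabla\log P_t-\mathbf b)\cdot(\bar{\mathbf b}_t-\mathbf b)\,dP_t\le-\frac12\mathcal D(P_t)+\Gamma\,\mathbb E|X_t^1-X_{t_h}^1|^2.$$
Reflection does not increase the distance to a point of $\mathbb X$, so Itô's formula bounds the last term by $\Gamma h$.

The argument for (17), applied on $\mathbb X^N$, gives $\mathcal E_N(P_1)\le\Gamma$. By (23) and Grönwall's lemma,
$$\mathcal E_N(P_t)\le\Gamma e^{-c\alpha t}+\frac C\alpha\big(\Gamma\epsilon+\Gamma h+\Xi^2\big).$$
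Insert this in the first inequality of (23) and average over the observations. □

### 5.1 Propagation of chaos

**Corollary 9.** *In the setting of Theorem 8, let $P_t^{(j)}$ be the marginal of $P_t$ on $j\le N$ particles, and let $\rho_t$ solve (3). For $t\ge1$,*
$$\mathbb E\big\|P_t^{(j)}-\rho_t^{\otimes j}\big\|_{\mathrm{TV}}^2\le Cj\Big[\frac{e^{-c\alpha t}}\alpha+\frac1{\alpha^2}\Big(\frac{\log(eN)}N+\frac1M+h\Big)\Big].$$

*Proof.* Superadditivity of relative entropy gives $\mathrm{KL}(P_t^{(j)},\rho_\alpha^{\otimes j})\le(2j/N)\,\mathrm{KL}(P_t,\rho_\alpha^{\otimes N})$. Combine Theorem 8, Corollary 7, Pinsker's inequality and the triangle inequality. □

This estimate is informative for all times beyond $C\alpha^{-1}\log(e/\alpha)$. It does not improve the finite-horizon estimate of Crucinio, Doucet and Johansen at earlier times.

## 6 Examples

### 6.1 Gaussian mixtures

The one-dimensional examples of Crucinio, Doucet and Johansen have a Gaussian kernel, and their solution is a Gaussian or a mixture of two Gaussians. Restrict that solution to $[0,1]$, normalise it, and let $\mu$ be its image under $K$. After rescaling, (A0) and (A1) hold. All the results above then apply, including to the point-mass initial conditions used in those experiments.

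### 6.2 A slowly decaying perturbation

Oscillating perturbations are almost invisible to $K$. They show that (15) cannot be improved by more than a logarithmic factor.

**Proposition 10.** *Assume (A0) and (A1). For every sufficiently small $\alpha$ there is a density $\rho\ne\rho_\alpha$ with $I(\rho)<\infty$ and*
$$E(\rho)-E(\rho_\alpha)\ge\frac{c\,\alpha}{\log^2(1/\alpha)}\,I(\rho).$$

*Proof.* Since $I(\rho_\alpha)=0$, Proposition 5 shows that $\rho_\alpha$ has residual at most $\delta$. Thus (10) applies to it. On $[-R/2,R/2]$ we therefore have $c\le\rho_\alpha\le C$ and $\|\rho_\alpha'\|_2\le C$.

Let $m=\lceil\log_2(1/\alpha)\rceil$. In the span of the first $m+1$ Dirichlet eigenfunctions of $[-R/2,R/2]$, choose $v$ with $\|v\|_2=1$ orthogonal to all polynomials of degree less than $m$. Extend $v$ by zero. Then $\|v\|_\infty+\|v'\|_2\le Cm$. Taylor expansion of $x\mapsto e^{xy-x^2/2}$, with Cauchy's estimate on $|x|=2R$, gives
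$$|vK(y)|\le C2^{-m}\varphi(y)e^{2R|y|}.$$

Put $\rho=\rho_\alpha+\varepsilon v$ with $\varepsilon>0$ small. By (5), $\|b(\cdot,\rho)-b(\cdot,\rho_\alpha)\|_\infty\le C\varepsilon\alpha$. Hence
$$I(\rho)\le2\int\Big|\Big(\log\frac\rho{\rho_\alpha}\Big)'\Big|^2\rho+C\varepsilon^2\le C\varepsilon^2m^2.$$
On the other hand, (2) gives $\mathcal E(\rho)\ge\alpha\,\mathrm{KL}(\rho,\rho_\alpha)\ge c\alpha\varepsilon^2$. □

## References

M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

J. M. Carnicer, T. N. T. Goodman, and J. M. Peña. A generalization of the variation diminishing property. *Advances in Computational Mathematics*, 3:375–394, 1995.

F. Chen, Z. Ren, and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 61, 2025.

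L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009, 2022.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.

F. R. Crucinio, V. De Bortoli, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flows. arXiv:2209.09936; journal version in *Stochastic Processes and their Applications*, 2024.

F. Crucinio, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flow. Manuscript, n.d.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

P. Diaconis and D. Freedman. Finite exchangeable sequences. *The Annals of Probability*, 8:745–764, 1980.

G. Freud. *Orthogonal Polynomials*. Pergamon, 1971.

*Global convergence of EM for univariate Gaussian mixtures with free weights*. arXiv:2612.34252, 2026.

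R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:2043–2065, 2021.

S. Karlin. *Total Positivity*, Volume I. Stanford University Press, 1968.

Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.

P. Monmarché. Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574, 2026.

P. Nevai. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *Journal of Approximation Theory*, 48:3–167, 1986.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *AISTATS*, 2022.

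T. Suzuki, D. Wu, and A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. In *Advances in Neural Information Processing Systems*, 2023.

A.-S. Sznitman. Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated. *Journal of Functional Analysis*, 56:311–336, 1984.

S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint, 2024.

X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, and J. Yang. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.
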